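# First-Pair Learning: Tight Feedback Bounds for the Outer Loss of Meta-Reward-Net

Claude

*Autonomous unpublished manuscript*

## Abstract

Labels are the scarce resource in preference-based reinforcement learning. Meta-Reward-Net (MRN) seeks to save them with an outer loss that compares two segments through the Q-values of their first state-action pairs. We determine how much this signal can deliver. We consider a finite MDP with $d$ state-action pairs that restarts with probability $1-\gamma=1/H$, independent length-$k$ segments from a fixed policy, and a noiseless scripted teacher. Given $N$ labels and only the first pairs, the minimax mean squared error of the Q-function, up to shift and scale, is
$$\Theta\big(\min\{H^2,\ H^3/k+dHk/N\}\big).$$
Minimizing the outer loss attains this rate. For fixed $\gamma$, root mean squared error $\varepsilon$ takes $\Theta(d/\varepsilon^4)$ labels, even if segment lengths are chosen adaptively. With known dynamics and a known $d$-dimensional reward space, reading whole segments takes only $\tilde O(d/\varepsilon^2)$. We also find the sharp dependence on $k$ of the worst policy at which learning from the outer loss can come to rest. The lower bounds do not cover MRN's auxiliary supervised loss.

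## 1 Introduction

Preference-based reinforcement learning (PbRL) replaces a designed reward with a teacher who compares segments of behavior [2]. Comparisons are costly, so methods compete on the number they need [3, 4].

Liu, Bai, Du and Yang [1] proposed to adjust the reward so that the resulting Q-function predicts the labels. Their outer loss summarizes a segment by the Q-value of its first state-action pair, on the ground that this value is an expected return. They report better feedback efficiency and a more accurate Q-function, and they state convergence bounds for the gradients of their losses.

However, a small gradient does not say what has been learned. The teacher compares realized returns, and the probability of winning need not be monotone in the expected return. A normal approximation does not settle the matter either. The first pair changes the winning probability by order $k^{-1/2}$, which is also the order of the approximation error.

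In this work, we grant exact optimization and ask what first pairs and labels reveal. In a tabular model with restarts and a scripted teacher, we make three contributions. First, we find the minimax error for the Q-function of a fixed policy, up to absolute constants and without regularity assumptions on the returns. Second, we show that for a fixed discount every first-pair learner needs $\Omega(d/\varepsilon^4)$ labels, on tasks where whole segments allow $\tilde O(d/\varepsilon^2)$. No optimizer, architecture or schedule of segment lengths closes this gap. Last, we give matching bounds for the worst policy that is consistent with its own fitted Q-function, for fixed discount and bounded distribution mismatch. Softmax at a fixed temperature can stay a constant away from optimal for every $k$.

## 2 Related Work

**Preference-based Reinforcement Learning.** The methods of [2, 3, 4] fit a reward to whole segments. Recent analyses such as [8, 9] assume a logistic teacher, and Yu [10] studies credit assignment from comparisons alone. Xu et al. [6] show that noiseless comparisons can rank policies cyclically, and then assume a link between winning probabilities and values. Zhang and Ying [7] compare batches of $m$ trajectories from two policies. Under a smooth unknown link, they resolve value gaps of order $\tilde O(H/\sqrt m)$. Here the teacher is discontinuous, both segments follow the same policy, and the effect of one action must be recovered.

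**Hidden Context.** The closest work is that of Siththaranjan, Laidlaw and Hadfield-Menell [5]. They prove that a Bradley–Terry fit with hidden context ranks alternatives by Borda score. They also prove that it recovers the order of expected utilities under suitable identically distributed noise, and that no method does so in general. For MRN's outer loss, the hidden context is the rest of the segment. We replace this qualitative picture by matching upper and lower bounds. The device of offsetting a rare large gain by a frequent small loss comes from [5, 6].

**Projections of Threshold Functions.** The degree-one Fourier coefficients of a regular halfspace are nearly proportional to its weights [11]. Our Proposition 1 is a statement of this kind for returns in an MDP. Its proof combines Esseen's smoothing method [13] with a standard projection bound for symmetric functions (compare [12]). Other borrowed arguments are credited where they are used.

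## 3 Preliminaries

**Environment.** An MDP has finite state and action sets, transitions $P$, initial law $\mu$, rewards $r(s,a,s')\in[0,1]$ and discount $\gamma\in[0,1)$. Put $H=1/(1-\gamma)$. After each step, independently with probability $1/H$, the episode ends and a new one starts from $\mu$. The discounted value $Q^\pi(x)$ is then the expected total reward of an episode that starts at the pair $x=(s,a)$. Let $\nu(s,a)=\mu(s)\pi(a|s)$.

**Scripted Teacher.** A segment consists of the first $k\ge2$ steps of this process under $\pi$, and may span several episodes. A query draws two independent segments, with first pairs $x,x'\sim\nu$ and total rewards $R,R'$. As in the experiments of [1], the label is $y=\operatorname{sign}(R-R')\in\{-1,0,1\}$.

**Accuracy.** Labels reveal neither the origin nor the scale of the reward. We therefore measure a table $q$ by
$$\operatorname{Err}(q)=\min_{\alpha\ge0}\operatorname{Var}_\nu(Q^\pi-\alpha q).$$
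The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

## 4 First-Pair Learning

This section states the main results. Proofs are in the appendices.

### 4.1 The Objective

The outer loss in Equation (7) of [1] is
$$\mathcal L(q)=\mathbb E\,\ell\big(q(x)-q(x'),y\big),\qquad \ell(t,y)=\log\big(2\cosh(t/2)\big)-yt/2 .$$
Every table solves the soft Bellman equation for some reward. With unrestricted tabular rewards, the bi-level problem (8) of [1] is therefore the minimization of $\mathcal L$.

For $x,x'$ in the support of $\nu$, we have $|\mathbb E[y|x,x']|<1$. Indeed, with positive probability the segments open with the one-step episodes $x,x'$ and $x',x$, and then their returns have the same law. Thus $\mathcal L$ has a minimizer $q^\circ$, unique on the support up to a constant. It is characterized there by
$$b(x):=\mathbb E[y\mid x]=\mathbb E_{x'\sim\nu}\tanh\frac{q^\circ(x)-q^\circ(x')}{2}. \tag{1}$$
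The function $b$ is the centered Borda score. We take $q^\circ$ to have mean zero and to vanish off the support.

**Proposition 1.** *For every MDP, policy and table $q$,*
$$\operatorname{Err}(q)\lesssim \frac{H^3}{k}+Hk\,\min\{\operatorname{Var}_\nu(q-q^\circ),\ \operatorname{Var}_\nu(q-b)\}.$$
*Moreover, either $\operatorname{Var}_\nu Q^\pi\lesssim H^3/k$ or $\|q^\circ\|_\infty\le1$.*

In particular, $\operatorname{Err}(q^\circ)\lesssim H^3/k$, whatever the number of states.

### 4.2 Feedback Efficiency

A *first-pair learner* knows $P,\mu,\pi$, receives $N$ triples $(x,x',y)$, and outputs a table. Every procedure that trains on the outer loss alone, with independent transitions in its inner loop, is such a learner.

**Theorem 1.** *Let $d\ge6$, $k\ge2$, $N\ge1$ and $\gamma\in[0,1)$. Over MDPs and policies with at most $d$ state-action pairs, the minimax value of $\mathbb E\operatorname{Err}$ for first-pair learners is*
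$$\asymp\ \min\Big\{H^2,\ \frac{H^3}{k}+\frac{dHk}{N}\Big\}.$$
*The upper bound is attained by any minimizer of the empirical outer loss over tables with entries in $[-1,1]$.*

Short segments leave a bias that no number of labels removes. Long segments dilute the signal. For $N\ge d$, the best length is $k\asymp H\sqrt{N/d}$, with error $\asymp H^2\sqrt{d/N}$.

One might hope to cancel the bias by combining several lengths. This does not improve the dependence on $d$ and $N$.

**Theorem 2.** *Let $d\ge6$ and $\gamma\in[0,1)$. Allow a first-pair learner to choose the segment length of each query after seeing all earlier triples and the current first pairs. On some instance with at most $d$ state-action pairs,*
$$\mathbb E\operatorname{Err}\gtrsim\min\{1,\sqrt{d/N}\}.$$

Hence, for fixed $\gamma$ and small $\varepsilon$, error $\varepsilon^2$ takes $\Theta(d/\varepsilon^4)$ labels.

### 4.3 Policy Quality

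We now give the learner unlimited labels and let the policy respond to the fit. Suppose there are $A\ge2$ actions. A *rule* $\Pi$ assigns a nonempty set of action distributions to each vector in $\mathbb R^A$. It may depend on $k$ and $\gamma$, and need not be continuous.

A policy $\pi$ is a *rest point* if some minimizer $q$ of $\mathcal L$, computed on segments from $\pi$, satisfies $\pi(\cdot|s)\in\Pi(q(s,\cdot))$ for every $s$. Its loss per step is
$$\operatorname{Gap}(\pi)=\big(V^*(\mu)-V^\pi(\mu)\big)/H.$$
Let $\mu^*$ be the normalized discounted state occupancy of an optimal policy. Define the mismatch $\Gamma\ge1$ by $\Gamma^2=\sum_s\mu^*(s)^2/\mu(s)$.

**Theorem 3.** *Let $k\ge A$ and $\gamma\in[0,1)$.*

1. *If $\mu$ has full support, the $\epsilon$-greedy rule with $\epsilon=\min\{1,(AH/k)^{1/3}\}$ and arbitrary tie-breaking has a rest point. All its rest points satisfy $\operatorname{Gap}\lesssim\Gamma H(AH/k)^{1/3}$.*
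2. *For every rule, some nine-state MDP with $\Gamma\le3$ has a rest point with $\operatorname{Gap}\gtrsim(A/k)^{1/3}$.*
3. *For $A=2$ and softmax at any fixed temperature, which may depend on $k$ and $\gamma$, some such MDP has a rest point with $\operatorname{Gap}\gtrsim1$.*

For fixed $\gamma$ and bounded $\Gamma$, parts 1 and 2 match.

## 5 Hard Tasks

### 5.1 Setup

Put $n=k/H$ and $m=\lfloor d/6\rfloor$. The vector $\omega\in\{\pm1\}^m$ is unknown to the learner.

**Fair Coin.** There is one initial state and there are two absorbing states. The neutral state pays $1/2$ per step and the jackpot pays $1$. Action $0$ enters the neutral state and pays $1/2$. With probability $w$, action $1$ enters the jackpot and pays $1$. Otherwise it enters the neutral state and pays $1/2-1/24$. The policy takes action $1$ with probability $\delta=1/(8\max\{n,1\})$.

**Noisy Door.** The initial state $j\in[m]$ and the action $a\in\{\pm1\}$ are uniform. The agent enters the absorbing state $(j,a)$ with probability $(1+\theta)/2$, and the absorbing state $(j,-a)$ otherwise. Every transition into $(j,e)$, including a self-loop, pays $(1+\omega_je)/2$.

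**Rare Action.** The states are pairs $(j,B)\in[m]\times\{0,1\}$. The initial law and all transitions are uniform. Action $0$ pays the bit of the next state. Action $a\in\{\pm1\}$ at $(j,B)$ pays $1/2+a\omega_j/4$. The policy takes each nonzero action with probability $\delta/2$, where $\delta\le1/2$.

**Lottery.** The states are $(o_1,o_2)\in\{-1,0,1\}^2$, and $\mu$ is uniform. Entering a state pays $(2+o_1+\eta o_2)/4$, where $0<\eta<1/(2k)$. Action $a$ draws the next state from a law $P_a$, given in Appendix C, regardless of the current state.

### 5.2 Results

Fair Coin gives the first term in Theorem 1. For a suitable $w$, the two actions win equally often although their values differ by order $H$. Noisy Door gives the second term, because later episodes drown out the first.

Rare Action gives Theorem 2. In a short segment, the other rewards are usually integers, so the teacher cannot distinguish $1/4$ from $3/4$. In a long segment, that difference rarely decides the comparison. At every length, its effect on the label is $O(\sqrt\delta)$.

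Lottery gives the lower bounds in Theorem 3. The coordinate $o_2$ is worth almost nothing, but it decides ties and can hide a real advantage in $o_1$.

In Rare Action and Lottery, the rewards under the policies we use are independent across steps. These lower bounds therefore also hold for segments cut from a run without restarts.

### 5.3 Ablation: Restoring the Rest of the Segment

The quartic cost comes from discarding the rest of the segment. The following estimator uses pseudo-labels, in the spirit of SURF [4].

**Theorem 4.** *Suppose $P,\mu,\pi$ are known, $r$ lies in a known linear space of dimension $D\ge1$, and $N\ge2$ whole segment pairs are observed with their labels. Choose any $\hat r$ in the space that reproduces the labels. Let $\hat y$ be its label on a fresh query, and put $\hat b(x)=\mathbb E[\hat y\mid x]$. Then*
$$\mathbb E\operatorname{Err}(\hat b)\lesssim \frac{H^3}{k}+\frac{H^2D\log N}{N}.$$

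Each family used for Theorems 1 and 2 lies in a known reward space of dimension at most $d$. On those same families, long whole segments give error $\varepsilon^2$ from $\tilde O(dH^2/\varepsilon^2)$ labels.

## 6 Conclusion

In the model studied here, MRN's outer loss is consistent as segments grow and uses first pairs optimally in the minimax sense. Its label complexity is nevertheless quartic in $1/\varepsilon$. Any better worst-case guarantee for MRN in this model must come from a component that reads the rest of the segment, such as its auxiliary loss.

**Limitations.** The upper bounds assume that segments begin at restarts. Theorems 1 and 2 fix the policy and do not allow active selection of first pairs. Theorem 3 concerns the worst rest point, and does not say which one training reaches. The hard tasks have stochastic transitions, and the results do not contradict the experiments of [1].

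## A Derivation of Proposition 1

Write $\|\cdot\|$ for the $L^2$ norm and recall that $n=k/H$. Generate episode $i$ from an infinite trajectory $\xi_i$ and an independent geometric length $L_i$ of mean $H$. An omitted index means $i=1$. We have $\mathbb EL^2\le2H^2$ and $\mathbb EL^4\le24H^4$.

Center each reward by subtracting $\rho=\mathbb E_\nu Q^\pi/H\in[0,1]$. Let $Y_i$ be the centered reward of episode $i$. Then
$$|Y|\le L,\qquad \mathbb E[Y\mid x]=h(x):=Q^\pi(x)-\mathbb E_\nu Q^\pi .$$
Put $\sigma^2=\mathbb EY^2\le2H^2$, $\Lambda=\sigma\sqrt n$ and $Z=R-k\rho$.

**Lemma 1.** *If $f$ depends only on the multiset of transitions in each of the two segments, then $\operatorname{Var}\mathbb E[f\mid\xi_1,\xi_1']\le24\,\mathbb Ef^2/n$.*

*Proof.* We may assume $n\ge2$. Let $j=\lfloor n/2\rfloor\ge n/4$, and let $E$ be the event that both segments contain at least $j$ complete episodes. Each count is $\operatorname{Bin}(k,1/H)$, so Chebyshev's inequality gives $\mathbb P(E^c)\le8/n$.

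The variable $f1_E$ is symmetric in the independent tuples $(\xi_i,L_i,\xi_i',L_i')$, $i\le j$. Its centered conditional expectations given $(\xi_i,\xi_i')$ are projections onto mutually orthogonal subspaces, and they have equal norms. By Bessel's inequality, each has variance at most $4\mathbb Ef^2/n$.

Since $E$ is independent of the trajectories, conditional Cauchy–Schwarz gives $\|\mathbb E[f1_{E^c}\mid\xi_1,\xi_1']\|^2\le8\mathbb Ef^2/n$. Combining the two bounds proves the lemma. ∎

**Lemma 2.** *There are absolute constants $c,c_1>0$ such that $\varphi(t)=\mathbb Ee^{itZ}$ satisfies $|\varphi(t)|\lesssim e^{-ct^2\Lambda^2}$ for $|t|\le c_1/H$.*

*Proof.* **Fourth moment.** Let $T$ be the first time that the centered partial sum along $\xi$ has absolute value at least $3H$. That value is at most $4H$. Given $\xi$ and $L\ge T$, the remaining length $L-T$ has the law of $L-1$. By Markov's inequality, $|Y|\ge H$ then holds with probability at least $1/2$. Hence $\mathbb P(L\ge T)\le2\sigma^2/H^2$, and
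$$\mathbb EY^4\le9H^2\sigma^2+\mathbb P(L\ge T)\,\mathbb E(4H+L)^4\lesssim H^2\sigma^2 .$$

**Blocks.** Group the episodes into blocks, closing a block after each episode independently with probability $1/2$. Let $\tilde Y$ and $\tilde L$ be the centered reward and length of a block. Then
$$\mathbb E\tilde Y^4=2\mathbb EY^4+12\sigma^4\lesssim H^2\sigma^2.$$
Define
$$g(l)=\mathbb E[\tilde Y\mid\tilde L=l],\qquad \bar g(l)=\mathbb Eg(l+L),\qquad v=\mathbb E\big(\tilde Y-g(\tilde L)\big)^2.$$
Blocks of one episode give $\|Y-g(L)\|\le\sqrt{2v}$. Blocks of two give $\|Y_1+Y_2-g(L_1+L_2)\|\le2\sqrt v$. Averaging over the second episode gives $\|Y-\bar g(L)\|\le2\sqrt v$.

Reveal the termination coins one at a time. On $\{L\ge l\}$, coin $l$ changes the conditional mean of $g(L)$ to $g(l)$ with probability $1-\gamma$, and to $\bar g(l)$ otherwise. Summing the variances of these martingale increments gives a discrete form of an identity in [14]:
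$$\operatorname{Var}g(L)=\gamma\,\|g(L)-\bar g(L)\|^2.$$
Therefore $\sigma\le\|Y-g(L)\|+\|g(L)-\bar g(L)\|\le5\sqrt v$.

**Decay.** Let $\psi(l)=|\mathbb E[e^{it\tilde Y}\mid\tilde L=l]|$. Let $\tilde Y'$ be a conditionally independent copy of $\tilde Y$ given $\tilde L$. For a small enough $c_1\le1/2$,
$$\mathbb E\psi(\tilde L)^2=\mathbb E\cos\big(t(\tilde Y-\tilde Y')\big)\le1-t^2v+t^4\mathbb E\tilde Y^4\le1-t^2\sigma^2/50 .$$
The number of complete blocks in a segment is $\operatorname{Bin}(k,1/(2H))$. It is below $n/4$ with probability at most $e^{-n/16}$. Given all block lengths, the blocks are independent. Thus
$$|\varphi(t)|\le e^{-n/16}+\big(\mathbb E\psi(\tilde L)\big)^{\lfloor n/4\rfloor}\lesssim e^{-t^2\sigma^2n/400},$$
where we used $t^2\sigma^2\le1$. ∎

*Proof of Proposition 1.* Let $C_0\ge2$ be a large absolute constant. If $\Lambda<C_0H$, every $q$ satisfies
$$\operatorname{Err}(q)\le\operatorname{Var}_\nu Q^\pi\le\sigma^2\lesssim H^3/k.$$
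So assume $\Lambda\ge C_0H$, which implies $n\ge2$. The implied constants below do not depend on $C_0$.

**Smoothing.** Let $U$ be an independent variable such that $c_1U/(4H)$ has density proportional to $(\sin u/u)^4$. Then $\mathbb EU^2\lesssim H^2$. Its characteristic function $\varphi_U$ is nonnegative and supported in $[-c_1/H,c_1/H]$. Define
$$F(z)=\mathbb E\operatorname{sign}(z-Z),\qquad G(z)=\mathbb EF(z-U).$$
Then $b(x)=\mathbb E[F(Z)\mid x]$, and $G'$ is twice the density of $Z+U$. Fourier inversion and Lemma 2 give
$$\|G'\|_\infty\lesssim1/\Lambda,\qquad \|G''\|_\infty\lesssim1/\Lambda^2 .$$
With probability at least $1/2$, we have $|U|\le2\mathbb E|U|\lesssim H$. The density bound therefore implies $\mathbb P(Z\in I)\lesssim(|I|+H)/\Lambda$ for every interval $I$. Consequently,
$$|F(z)-F(z')|\lesssim\frac{|z-z'|+H}{\Lambda},\qquad \|F-G\|_\infty\lesssim\frac H\Lambda. \tag{2}$$

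**The rough part.** Apply Lemma 1 to $(F-G)(Z)$. Since $x$ is a function of $\xi_1$,
$$\operatorname{Var}\mathbb E[(F-G)(Z)\mid x]\lesssim\frac{H^2}{\Lambda^2n}. \tag{3}$$

**The smooth part.** Let $Z_j$ be the centered reward of the first $j$ steps of the process that begins with episode 2. This process is independent of episode 1, and $Z_k$ has the law of $Z$. Let $\hat Y$ be the centered reward of the first $\min\{L,k\}$ steps of episode 1. Then
$$Z=\hat Y+Z_{(k-L)_+},\qquad \|Y-\hat Y\|\le\|(L-k)_+\|\lesssim He^{-n/2}.$$
Since $|\hat Y|\le L$ and $|Z_k-Z_{(k-L)_+}|\le L$, Taylor's theorem gives
$$G(Z)=G(Z_{(k-L)_+})+YG'(Z_k)+O\Big(\frac{|Y-\hat Y|}{\Lambda}+\frac{|\hat Y|L}{\Lambda^2}\Big).$$
Condition on $x$. The first term becomes a constant. The second becomes $\kappa h(x)$, where $\kappa=\mathbb EG'(Z)$. Since $L$ is independent of $x$, conditional Cauchy–Schwarz gives $\|\mathbb E[|\hat Y|L\mid x]\|\le\|\hat Y\|\,\|L\|$. The remainder therefore has norm
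$$\lesssim\frac{He^{-n/2}}{\Lambda}+\frac{(\sigma+He^{-n/2})H}{\Lambda^2}\lesssim\frac{H}{\Lambda\sqrt n}.$$
Both $b$ and $h$ have mean zero. Together with (3), this proves
$$\|b-\kappa h\|\lesssim\frac{H}{\Lambda\sqrt n}. \tag{4}$$

**The slope.** The number $M$ of episodes begun in a segment is a bounded stopping time with mean at most $n+1$. Wald's identity gives $\mathbb E(\sum_{i\le M}Y_i)^2\le\sigma^2(n+1)$. This sum differs from $Z$ by at most the overshoot past time $k$, which has the law of $L-1$. Hence $\mathbb EZ^2\lesssim\Lambda^2$.

It follows that $|\varphi(t)|^2$ and $\varphi_U(t)$ are both at least $1/2$ when $|t|\Lambda$ is below an absolute constant. Therefore
$$\kappa=\frac1\pi\int|\varphi(t)|^2\varphi_U(t)\,dt\gtrsim\frac1\Lambda. \tag{5}$$

**The minimizer.** Replacing $\xi_1$ changes $Z$ by at most $L$. By (2), the oscillation of $b$ is $O(H/\Lambda)$. Let $\Omega$ be the oscillation of $q^\circ$ on the support of $\nu$. Evaluate (1) at a maximum and a minimum of $q^\circ$. Subadditivity of $\tanh$ on $[0,\infty)$ gives
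$$\tanh(\Omega/2)\le\max b-\min b.$$
For large $C_0$, it follows that $\Omega\lesssim H/\Lambda$ and $\|q^\circ\|_\infty\le\Omega\le1$.

Since $|\tanh(t/2)-t/2|\le|t|^3/24$, equation (1) gives $\|b-q^\circ/2\|\le\Omega^2\|q^\circ\|/12$. Hence $\|q^\circ\|\le3\|b\|\lesssim n^{-1/2}$, by Lemma 1. Thus (4) also holds with $q^\circ/2$ in place of $b$.

Finally, take $\alpha=1/\kappa$ or $\alpha=1/(2\kappa)$ in the definition of $\operatorname{Err}(q)$. The claim follows from (4), (5) and $\Lambda^2\le2Hk$. ∎

## B Proofs for Feedback Efficiency

The next lemma uses a change of measure as in [15].

**Lemma 3.** *Consider instances indexed by $\omega\in\{\pm1\}^m$ with common $P,\mu,\pi$. Suppose $h_\omega=\sqrt{\mathcal V/m}\sum_j\omega_je_j$, where the $e_j$ are orthonormal and have mean zero in $L^2(\nu)$. Suppose the laws of the data satisfy $\operatorname{KL}(\mathbb P_\omega\|\mathbb P_0)\le m/8$ for one law $\mathbb P_0$. Then $\mathbb E\operatorname{Err}\ge\mathcal V/4$ for uniform $\omega$.*

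*Proof.* Let $\varrho$ be the correlation of the output with $h_\omega$, taken to be zero if the output is constant. Then
$$\operatorname{Err}=\mathcal V(1-\varrho_+^2)\ge\mathcal V(1-\varrho)/2.$$
If the data are drawn from $\mathbb P_0$ independently of $\omega$, Bessel's inequality and $\cosh t\le e^{t^2/2}$ give $\mathbb Ee^{m\varrho/2}\le e^{m/8}$. Under the true joint law, the Donsker–Varadhan inequality then gives $(m/2)\mathbb E\varrho\le m/8+m/8$. Thus $\mathbb E\varrho\le1/2$. ∎

*Proof of Theorem 1.* **Upper bound.** We always have $\operatorname{Err}\le H^2$. By Proposition 1, it suffices to assume $\|q^\circ\|_\infty\le1$ and prove $\mathbb E\operatorname{Var}_\nu(\hat q-q^\circ)\lesssim d/N$ for the empirical minimizer $\hat q$.

We use the leave-one-out argument of [16]. On $[-2,2]$, the loss satisfies $|\ell'|\le1$ and $\ell''\ge1/10$. Take $N+1$ samples, with losses $\ell_i$. Let $z_i$ be the difference of the coordinate vectors of $x_i$ and $x_i'$, and put $\Sigma=\sum_iz_iz_i^\top$. Let $\bar q$ minimize the total loss over the box. Let $\hat q_i$ be the estimator computed without sample $i$. Optimality of these two tables gives
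$$\frac1{20}\|\hat q_i-\bar q\|_\Sigma^2\le\sum_j\big(\ell_j(\hat q_i)-\ell_j(\bar q)\big)\le\ell_i(\hat q_i)-\ell_i(\bar q)\le\sqrt{z_i^\top\Sigma^+z_i}\;\|\hat q_i-\bar q\|_\Sigma .$$
Hence $\sum_i(\ell_i(\hat q_i)-\ell_i(\bar q))\le20\operatorname{tr}(\Sigma^+\Sigma)\le20d$. Taking expectations gives
$$\mathbb E\mathcal L(\hat q)-\mathcal L(q^\circ)\le20d/(N+1).$$
Strong convexity gives $\mathcal L(\hat q)-\mathcal L(q^\circ)\ge\operatorname{Var}_\nu(\hat q-q^\circ)/10$, as required.

**Lower bound from Fair Coin.** Condition on first actions $1$ and $0$. The event that a later episode in either segment starts with action $1$ has probability $p\le2n\delta\le1/4$. It is independent of whether the first action hits the jackpot. Outside this event, $y=1$ if it does and $y=-1$ otherwise. Thus
$$|\mathbb Ey-(1-p)(2w-1)|\le p.$$
By continuity, $\mathbb Ey=0$ for some $w\in[0,1]$, and the same inequality forces $w\ge1/3$. The two Q-values then differ by $wH/2-(1-w)/24\ge H/8$.

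For this $w$, the label is symmetric given any first pairs. Replacing $r$ by $1-r$ therefore negates $h$ and preserves the law of the data. Every table has nonpositive covariance with $h$ or with $-h$. On one of the two instances,
$$\mathbb E\operatorname{Err}\ge\tfrac12\operatorname{Var}_\nu Q^\pi\ge\delta(1-\delta)H^2/128\gtrsim\min\{H^2,H^3/k\}.$$

**Lower bound from Noisy Door.** Here $h_\omega(j,a)=\theta Ha\omega_j/2$, so $\mathcal V=\theta^2H^2/4$. Give an episode the type $J=1$ if its rewards are one, and $J=-1$ if they are zero. For every $\omega$, the types are independent and uniform, and are independent of the lengths.

Given the first types $J,J'$, the label has a law $K(\cdot|J,J')$ that depends on neither $\omega$ nor the first pairs. Let $\bar K$ be its average. Lemma 1, applied to the indicator of a label value, gives
$$\operatorname{Var}K(y|J,J')\le24\bar K(y)/n.$$
Given the first pairs, the density of $(J,J')$ with respect to the uniform law is within $3\theta$ of one. By Cauchy–Schwarz,
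$$\big(\mathbb P_\omega(y|x,x')-\bar K(y)\big)^2\lesssim\theta^2\bar K(y)/n.$$
Let $\mathbb P_0$ draw the labels from $\bar K$, independently of the first pairs. Since $\operatorname{KL}\le\chi^2$, the total divergence is $O(N\theta^2/n)$. Take $\theta^2=\min\{1,cmn/N\}$ with $c$ small. Lemma 3 gives error $\gtrsim\min\{H^2,dHk/N\}$. The larger of the two lower bounds has the stated order. ∎

*Proof of Theorem 2.* Use Rare Action. The rewards are independent, with a common law that does not depend on $\omega$. The mean reward under $\pi$ is $1/2$ in every state. Hence $h_\omega=a\omega_j/4$ and $\mathcal V=\delta/16$. We define a reference law for the label, given the first pairs and the length $k$.

If both first actions are zero, use the true law, which does not depend on $\omega$. If both are nonzero, use the uniform law. The divergence in that case is at most $\log3$.

Suppose exactly one is nonzero. By symmetry, assume it belongs to the first segment. Then $y=\operatorname{sign}(a\omega_j/4+T)$, where
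$$T=\tfrac12-B+\sum_{t=2}^k(X_t-X_t').$$
Here $B$ is a fair bit and $X_t,X_t'$ are the later rewards. Since $T$ is symmetric, the two possible label laws are mirror images, and $|\mathbb Ey|\le\mathbb P(|T|\le1/4)$. Use their average as the reference. At most one value of $B$ produces a tie, so the $\chi^2$ divergence is
$$\frac{(\mathbb Ey)^2}{1-\mathbb P(y=0)}\le2\,\mathbb P(|T|\le1/4)^2.$$

Let $M\sim\operatorname{Bin}(2k-2,\delta)$ count the later nonzero actions. If $M=0$, then $T\in\mathbb Z+1/2$. In general, given those actions and their rewards, $T$ is a translate of $\operatorname{Bin}(2k-1-M,1/2)$. Its largest atom is at most $(2k-1-M)^{-1/2}$. Cauchy–Schwarz and the bound $\mathbb E[1/(1+\operatorname{Bin}(l,p))]\le1/((l+1)p)$ give
$$\mathbb P(|T|\le1/4)^2\le\mathbb P(M\ge1)\,\mathbb E\frac1{2k-1-M}\le\frac{(2k-2)\delta}{(2k-1)(1-\delta)}\le2\delta .$$

These bounds hold for every $k$. By the chain rule, the adaptive transcript has divergence at most
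$$N(\delta^2\log3+2\delta\cdot4\delta)\le10N\delta^2.$$
Take $\delta=\min\{1/2,\sqrt{m/(80N)}\}$ and apply Lemma 3. ∎

*Proof of Theorem 4.* The label is determined by two homogeneous halfspaces in the feature difference, one open and one closed. Each class has VC dimension at most $D$. In such a class, any hypothesis consistent with $N\ge2$ independent realizable examples has expected error $O(D\log N/N)$ [17]. Thus $\mathbb E\,\mathbb P(\hat y\ne y)\lesssim D\log N/N$.

For fixed $\hat r$, Lemma 1 with $f=\hat y-y$ gives $\operatorname{Var}_\nu(\hat b-b)\lesssim\mathbb P(\hat y\ne y)\,H/k$. Substitute this into Proposition 1. ∎

## C Proofs for Policy Quality

For $0<u\le1/2$, let $\lambda_u$ put mass $u/2$ on each of $\pm1$ and the rest on $0$. Let $T_u$ be a sum of $2k-1$ independent draws from $\lambda_u$. Put
$$p_u=\mathbb P(T_u=0),\qquad \beta_u=\mathbb E\operatorname{sign}(1+T_u)=p_u+\mathbb P(T_u=1).$$
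The characteristic function of $T_u$ is nonnegative, so $p_u\le\beta_u\le2p_u$. Moreover,
$$p_u=\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-u(1-\cos t)\big)^{2k-1}dt\asymp(1+ku)^{-1/2}. \tag{6}$$

**Lemma 4.** *Let $\pi$ be an action distribution used in every state, and let $a^*\ne1$. Put $\epsilon=1-\pi(1)$ and $\delta=\pi(a^*)$. Suppose $u,v\in(0,1/2]$ and $\zeta,z\ge0$ satisfy*
$$\zeta\le\frac1{16},\qquad z\le\frac{\beta_v}{32},\qquad \zeta\epsilon\le\frac u4,\qquad z\delta\le\frac u4,\qquad \delta\le4v .$$
*Then, on some Lottery task, $\mathcal L$ is minimized by $q(s,a)=g\,1\{a=1\}$, where $\tanh(g/2)=\zeta\beta_u$. If $z=0$, then $\operatorname{Gap}(\pi)\ge\zeta\epsilon/4$. If $\delta\le1/2$ and $\zeta\le z/8$, then $\operatorname{Gap}(\pi)\ge z/32$.*

*Proof.* Put $\lambda=\lambda_u\otimes\lambda_v$, $\eta=\beta_v/(4k)$ and $w=z\beta_u/(p_u\beta_v)$. Then $w\le1/16$ and $\eta w\le z/2$. Let $[o]$ be the signed measure that moves unit mass from $(0,0)$ to $o$. Define
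$$P_a=\lambda+\zeta\big(1\{a\ne1\}-\epsilon\big)[(-1,0)]+\big(1\{a=a^*\}-\delta\big)\Big(z[(1,0)]+w[(0,-1)]\Big).$$
These are probability laws, because $\lambda(\pm1,0)\ge u/4$, $\lambda(0,-1)\ge v/4$ and $\lambda(0,0)\ge1/4$. Their mixture under $\pi$ is $\lambda$. Hence the outcomes of the other $2k-1$ steps of a query are independent with law $\lambda$.

Since $\eta<1/(2k)$, the second coordinate matters only when the first is tied. The expected label given the first outcome is therefore $0$ at $(0,0)$, is $\pm\beta_u$ at $(\pm1,0)$, and is $-p_u\beta_v$ at $(0,-1)$. The terms in $z$ and $w$ cancel, leaving
$$b(s,a)=\zeta\beta_u\big(1\{a=1\}-\pi(1)\big).$$
This is condition (1) for the stated $q$, so $q$ is a minimizer.

Transitions and rewards do not depend on the current state. Thus $\operatorname{Gap}$ is the largest excess of an action's mean reward over the mean under $\lambda$. If $z=0$, action $1$ has excess $\zeta\epsilon/4$. Action $a^*$ has excess
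$$\frac{(1-\delta)(z-\eta w)-\zeta(1-\epsilon)}4,$$
which is at least $z/32$ under the stated conditions. ∎

*Proof of Theorem 3.* **Part 1.** Consider the compact convex set of policies whose entries are at least $\epsilon/A$. On this set, $\nu$ has full support and the coefficients of $\mathcal L$ are continuous. The loss is strictly convex and coercive modulo constants, so $q^\circ$ is continuous in $\pi$. The $\epsilon$-greedy rule has a closed graph and nonempty convex values. Kakutani's theorem gives a rest point.

At any rest point, Proposition 1 gives $\alpha\ge0$ such that $e=h-\alpha q^\circ$ satisfies $\|e\|^2\lesssim H^3/k$. A greedy action also maximizes $\alpha q^\circ(s,\cdot)$. Therefore
$$\max_aQ^\pi(s,a)-V^\pi(s)\le\epsilon H+2\max_a|e(s,a)|,\qquad \mathbb E_\mu\max_ae(s,a)^2\le\frac A\epsilon\|e\|^2 .$$
The performance difference lemma [18] gives $\operatorname{Gap}\le\mathbb E_{\mu^*}[\max_aQ^\pi-V^\pi]$. By Cauchy–Schwarz,
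$$\operatorname{Gap}\lesssim\epsilon H+\Gamma H\sqrt{AH/(\epsilon k)}.$$
This proves the claim if $AH\le k$. Otherwise, use $\operatorname{Gap}\le1$.

**Part 2.** The uniform law on nine states gives $\Gamma\le3$. Put $\Delta=\frac12(A/k)^{1/3}$. Then
$$\Delta\le\tfrac12,\qquad k\Delta^2\ge\tfrac12,\qquad k\Delta/A=1/(8\Delta^2).$$
Define $g$ by $\tanh(g/2)=c_2/\sqrt k$, where $c_2$ is a small absolute constant. Choose any $\pi\in\Pi(g,0,\dots,0)$, and let $\epsilon=1-\pi(1)$. In each case below, we apply Lemma 4 with $\zeta=c_2/(\sqrt k\,\beta_u)$. This makes $\pi$ a rest point.

If $\epsilon\ge\Delta$, take $u=v=1/2$, $z=0$ and any $a^*\ne1$. By (6), $\zeta\asymp c_2$. The hypotheses hold for small $c_2$, and
$$\operatorname{Gap}\ge\zeta\epsilon/4\gtrsim\epsilon\ge\Delta. \tag{7}$$

If $\epsilon<\Delta$, choose $a^*\ne1$ with $\delta\le\Delta/(A-1)\le2\Delta/A$. Take $u=\Delta^2$ and $v=\Delta/A$. By (6), $\beta_v\gtrsim\Delta$. We may therefore take $z=c_3\Delta\le\beta_v/32$ with an absolute constant $c_3\le1/4$. Again by (6),
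$$\zeta\lesssim c_2\sqrt{1/k+\Delta^2}\lesssim c_2\Delta.$$
Choose $c_2$ small enough that $\zeta\le z/8$. Then $\zeta\epsilon$ and $z\delta$ are at most $\Delta^2/4$, and $\delta\le2v\le1/2$. Lemma 4 gives $\operatorname{Gap}\ge c_3\Delta/32$.

**Part 3.** Let $\theta\ge0$ be the inverse temperature, and let $g$ be as in part 2. If $\theta g\le1$, then $\epsilon=1/(1+e^{\theta g})\ge1/4$. The construction used for (7) is valid for every $\epsilon$, and gives $\operatorname{Gap}\gtrsim1$.

Otherwise, $\theta\gtrsim\sqrt k$. Take $u=v=1/k$, $z=\beta_v/32$ and $\zeta=z/8$. Define $g'$ by $\tanh(g'/2)=\zeta\beta_u$. By (6), both $z$ and $g'$ are bounded below by absolute constants. Let $\pi$ be the softmax of $(g',0)$. Then
$$\epsilon=\delta\le e^{-\theta g'}\le1/k$$
once $k$ exceeds an absolute constant $k_0$. Lemma 4 makes $\pi$ a rest point with $\operatorname{Gap}\ge z/32\gtrsim1$. For $k\le k_0$, part 2 already gives a constant gap. ∎
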